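# Noisy Actuators Make Long-Run Planning in Finite POMDPs Computable

Claude

*Autonomous unpublished manuscript*

## Abstract

No algorithm can approximate the optimal long-run average reward of every finite Partially Observable Markov Decision Process (POMDP). We show that this barrier disappears when actuators are noisy. Suppose that actions change the probabilities of outcomes but not which outcomes are possible, as happens when each command can slip into any other. Then the optimal $T$-step value is within $C\log T$ of $T$ times the long-run value, where $C$ is at most doubly exponential in the size of the model. The long-run value and near-optimal policies are therefore computable, with no assumption on connectivity, mixing or observability. The order $\log T$ is sharp, and the noise condition characterizes the actuator channels that make all finite models computable.

The theorem extends to the KL-penalized objective of reference-based planning, at every temperature, when the reference is a fixed positive distribution. If the policy must give each action probability at least $\varepsilon>0$, it holds for every finite POMDP and every positive state-sampled reference. Without noise, the KL penalty guarantees computability only up to a critical temperature. We determine that temperature for communicating models in which a fixed reference makes the filter forget exponentially fast.

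## 1 Introduction

A POMDP planner looks a finite number of steps ahead, while a robot that patrols, tracks or delivers may run indefinitely. One would like to know how much lookahead is enough. For general POMDPs there is no computable answer, because the long-run value cannot be approximated even within a fixed constant (Madani et al., 2003).

Liang et al. (2026) approach long horizons by penalizing the KL divergence from a stochastic reference policy built from sampled states. Their convergence analysis concerns a fixed search depth, which they set by a rule of thumb. Randomness enters their work in three places. The penalty keeps the policy stochastic, two of their navigation benchmarks execute a wrong action 20% of the time, and an ablation adds $\varepsilon$-exploration to the reference. The known undecidability proofs, in contrast, rely on an agent that executes an arbitrarily long sequence of actions without error. This suggests a basic question: *which kinds of randomness in a robot's actions make long-run planning computable?*

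We answer this question for finite models.

1. **Actuator noise suffices.** If no action can rule out an outcome that another action allows, the average value converges at the computable rate $C\log T/T$. The same holds in any finite POMDP when exploration is enforced on the executed policy (Theorem 2).
2. **No weaker channel noise suffices.** If one command can rule out an effect that another can produce, the problem is undecidable again (Theorem 3).
3. **The KL penalty alone has a critical temperature.** Consider communicating models with rewards in $[0,1]$, in which the filter forgets at rate $\kappa$ under a fixed reference. With penalty weight $1/\eta$, the value is computable for $\eta\le\kappa$, and in the worst case it is uncomputable for every $\eta>\kappa$ (Theorem 4).

The first result is the main one. Its difficulty is that actuator noise does not make a POMDP ergodic. An unknown map stays fixed however much the wheels slip. In a symmetric maze, two poses may stay indistinguishable forever, so their prior weights affect the value forever. We prove that, under any policy, the belief approaches a form in which all uncertainty is of three kinds. One kind is forgotten, one can be learned by exploring, and one is conserved exactly. Each can then be handled with an explicit rate.

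**Remark.** All results concern finite models with rational data and primitive actions. "Computable" means that one algorithm approximates the value to any requested accuracy. Our bounds are far too large for practical use. The value computed is that of the noisy or constrained problem, and it need not be close to that of the noiseless one.

## 2 Background and Related Work

### 2.1 POMDP Background

A finite POMDP has states $\mathcal S$ with $|\mathcal S|=n$, actions $\mathcal A$, observations $\mathcal O$ and rewards $R(s,a)$. A *letter* is a pair $\ell=(a,o)$, with matrix
$$M_\ell(s,s')=\Pr(s',o\mid s,a).$$
For a word $w$ of letters, $M_w$ is the product of their matrices. Beliefs are row vectors, and $\|\cdot\|$ is the $\ell_1$ norm. The update of a belief $b$ along $w$ is $bM_w/\|bM_w\|$. Rewards need not be observed.

### 2.2 Long-Run POMDPs

The long-run value of a finite POMDP always exists (Rosenberg et al., 2002). Finite-memory policies approach it from below, but with no computable rate (Chatterjee et al., 2022). The obstruction is the following result.

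**Theorem 1** [Undecidability with a Gap (Condon and Lipton, 1989; Madani et al., 2003)]. *Fix $0<\xi<1/2$. Suppose a probabilistic finite automaton with rational entries is promised either to accept some word with probability above $1-\xi$, or to accept every word with probability at most $\xi$. It is undecidable which case holds.*

Positive results restrict the model. The closest to ours is that of Platzman (1980), who solves undiscounted problems under reachability and detectability conditions. More recent tractable classes include ergodic unobservable MDPs (Chatterjee et al., 2024), revealing POMDPs (Asadi et al., 2026) and, for finite horizons, observable POMDPs (Golowich et al., 2022). In all of these the belief loses its dependence on the distant past. Multiple-environment MDPs (Raskin and Sankur, 2014) allow a permanent hidden variable, but the rest of the state is observed.

Our conditions allow a hidden moving state, permanent hidden variables and permanent ambiguity together. They are incomparable with the earlier conditions, which permit exact actuators.

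### 2.3 Stability of the Bayes Filter

Several of our tools come from uncontrolled hidden Markov models. Kaijser (1975) introduced subrectangular matrix products and showed that the filter of an ergodic chain need not be ergodic. Chigansky and van Handel (2010) characterized when it is. Our flattening words are a local form of subrectangularity. The contraction they produce goes back to Birkhoff (1957), and its use to bound differences of values goes back to Platzman (1980).

Equivalence of distributions is tested by linear algebra (Tzeng, 1992). Chen and Kiefer (2014) and Kiefer and Sistla (2016) use equivalent distributions on pairs of supports to decide whether two chains can be distinguished. The conserved structures below resemble the dark subspaces of Maassen and Kümmerer (2006). Our contribution is a decomposition of the controlled filter that is uniform over policies and assumes no filter stability, together with its consequences for planning.

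## 3 Long-Run Reference-Based POMDPs

At each step the agent chooses a *control* $u$ from
$$U_\varepsilon=\{u\in\Delta(\mathcal A): u(a)\ge\varepsilon\text{ for all }a\},\qquad 0\le\varepsilon\le 1/|\mathcal A|.$$
It draws $a\sim u$ and sees the letter $(a,o)$. A policy maps words to controls. Following Kim et al. (2023) and Liang et al. (2026), the stage payoff is
$$\rho(b,u)=\sum_{s,a}b(s)u(a)R(s,a)-\frac1\eta\,\mathrm{KL}\big(u\,\|\,\bar\pi(\cdot\mid b)\big),$$
where
$$\bar\pi(a\mid b)=\sum_s b(s)\,\pi^{\rm fo}(a\mid s).$$
This *state-sampled* reference draws a state from the belief and consults a fully observed policy $\pi^{\rm fo}$. We assume throughout that $\pi^{\rm fo}>0$. The reference is *fixed* if $\pi^{\rm fo}$ does not depend on $s$. We allow $\eta\in(0,\infty]$. The choice $\eta=\infty$, $\varepsilon=0$ gives the ordinary POMDP.

Define
$$V_T(b)=\sup_\pi \mathbb E_b^\pi\sum_{t<T}\rho(b_t,u_t),\qquad v(b)=\lim_{T\to\infty}\frac{V_T(b)}T,$$
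whenever the limit exists. Let $L$ be the bit length of the input, including $\pi^{\rm fo}$, $\eta$ and $\varepsilon$. We consider two conditions.

- **(N) Noisy actuators.** For each $o$, the zero pattern of $M_{(a,o)}$ does not depend on $a$. Here $\varepsilon=0$, and either $\eta=\infty$ or the reference is fixed.
- **(E) Enforced exploration.** Here $\varepsilon>0$. The POMDP, the temperature and the state-sampled reference are arbitrary.

The pattern requirement in (N) holds whenever each command is executed as each action with positive probability. It does not matter whether the robot can sense the slip. Finite navigation problems with such noise are covered even when both the map and the pose are unknown.

## 4 Algorithm

### 4.1 Planning with a Doubling Horizon

The planner solves only finite-horizon problems. Let $C$ be the constant of Theorem 2 below, and put $e(T)=1+C\log T$.

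**Algorithm 1.** Input: a model, an initial belief $b_0$ and an accuracy $\delta\in(0,1)$.

1. Choose $T_0\ge2$ so that $T_k=2^kT_0$ satisfies $\sum_{k\ge0}3e(2T_k)/T_k\le\delta$. Some $T_0=O((C/\delta)^2)$ suffices.
2. Compute $V_{T_0}(b_0)$ within $1$, divide by $T_0$, and report the result.
3. For $k=0,1,\dots$, compute a policy that is within $1$ of optimal for horizon $2T_k$ from the current belief, and execute it for $T_k$ steps.

### 4.2 Convergence Analysis

**Theorem 2** [Computable Convergence of the Value]. *Under (N) or (E), the limit $v$ exists. For every belief $b$ and every $T\ge2$,*
$$|V_T(b)-Tv(b)|\le C\log T,\qquad C=2^{2^{\mathrm{poly}(L)}},$$
*where the polynomial does not depend on the model.*

**Corollary 1** [Long-Run Planning]. *Under (N) or (E), Algorithm 1 reports $v(b_0)$ within $\delta$ in time $2^{2^{\mathrm{poly}(L)}}\delta^{-\mathrm{poly}(L)}$. The expected average payoff of the policy it executes has limit inferior at least $v(b_0)-\delta$.*

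The proofs are in Appendix A.1 and A.2. The idea is to split the belief according to the state at some past time. Noise makes every relevant pattern of supports unavoidable, and this forces each component to forget its own shape.

The components then fall into groups. Different groups can be told apart exponentially fast by exploring. Within a group, the components approach distributions that generate exactly the same observations, and Bayes' rule conserves the relative weights of such distributions. Once those weights are fixed, the $T$-step value varies by only $O(\log T)$.

Under (E), the proof also works against an adversary. Ziliotto (2016) showed that zero-sum stochastic games with a hidden state, public actions and public signals can fail to have a limit value. Any fixed exploration floor removes this failure.

**Corollary 2** [Games]. *Consider a finite zero-sum stochastic game with a hidden state, public actions and public signals. If both players must give each of their actions probability at least $\varepsilon>0$ at every step, the conclusion of Theorem 2 holds for its values.*

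## 5 Limits of the Guarantee

The proofs for this section are in Appendix A.3.

### 5.1 The Rate

**Proposition 1.** *There is a two-state POMDP satisfying (N), with $\eta=\infty$, for which $Tv(b_0)-V_T(b_0)=\Omega(\log T)$.*

### 5.2 Weaker Actuator Noise

An *actuator channel* is a rational stochastic matrix $W(f\mid a)$ from commands $a$ to effects $f$. A finite system with kernel $P(s',o\mid s,f)$ is *operated through* $W$ if
$$M_{(a,o)}(s,s')=\sum_f W(f\mid a)\,P(s',o\mid s,f).$$

**Theorem 3** [Dichotomy for Actuator Channels]. *Fix a channel $W$, a fixed reference, a rational or infinite $\eta>0$, and $\varepsilon=0$. The long-run values of all finite systems operated through $W$ are computable if and only if all rows of $W$ have the same support.*

The same condition determines whether error-free communication with feedback and variable length is impossible (Burnashev, 1976). Our reduction uses that kind of signaling.

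### 5.3 The KL Penalty Without Noise

Now let $\varepsilon=0$, let $R\in[0,1]$, and let the reference be fixed. Call the model *communicating* if every state can be reached from every other. Let $\operatorname{diam}(w)$ be the largest total variation distance between normalized nonzero rows of $M_w$. The reference *forgets at rate $\kappa>0$* if, for some $K$,
$$\mathbb E_b^{\bar\pi}\operatorname{diam}(h_t)\le Ke^{-\kappa t}\quad\text{for all }b,t,$$
where $h_t$ is the word of the first $t$ letters. Nothing is assumed about other policies.

**Theorem 4** [Critical Temperature]. *Fix $\kappa>0$ and a rational $\eta>0$. Consider communicating models as above whose reference forgets at rate $\kappa$.*

*(a) If $\eta\le\kappa$, then $v$ exists, is independent of the belief, and is computable.*

*(b) If $\eta>\kappa$, there is $\xi>0$ for which it is undecidable whether $\liminf_T V_T(b_0)/T\ge2\xi$ or $\limsup_T V_T(b_0)/T\le\xi$, given that one of these holds.*

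Preventing the filter from forgetting costs at least $\kappa/\eta$ per step, while memory can earn at most $1$ per step. The threshold is where these two amounts meet.

## 6 Summary

Undecidability of long-run planning in finite POMDPs requires an agent that can rule some outcome out. If actuator noise or enforced exploration removes that ability, a computable lookahead suffices, even when the belief never forgets its past. The KL penalty alone gives a weaker guarantee, which ends at a sharp temperature.

We do not know whether the doubly exponential constant can be made singly exponential. State-sampled references under actuator noise alone, and continuous state spaces, also remain open.

## A Appendix

### A.1 Convergence Analysis

We prove Theorem 2: under (N) or (E), $|V_T(b)-Tv(b)|\le C\log T$ for all $b$ and all $T\ge2$.

**Notation.** The symbol $C$ denotes quantities bounded by $2^{2^{\mathrm{poly}(L)}}$, and may change from line to line.

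Since $\pi^{\rm fo}>0$, the payoff is bounded and is Lipschitz in $b$. After a shift and a rescaling by a factor of at most $2^{\mathrm{poly}(L)}$, we may assume
$$0\le\rho\le1,\qquad |\rho(b,u)-\rho(b',u)|\le\|b-b'\|.$$

The *pattern* of a word $w$ is the zero pattern of $M_w$. For $X\subseteq\mathcal S$, write
$$X\cdot w=\{s':M_w(s,s')>0\text{ for some }s\in X\}.$$
Let $N=2^{n^2}$. Every word has the same pattern as some word of length at most $N$, because the segment between two prefixes with equal patterns can be deleted.

Let $m_0$ be the least positive entry of the matrices $M_\ell$. Put $\varepsilon'=1/|\mathcal A|$ under (N) and $\varepsilon'=\varepsilon$ under (E). Set $q=(\varepsilon'm_0/2)^N$, so that $N/q\le C$.

**Lemma 1** [Regularity]. *(a) $|V_T(b)-V_T(b')|\le3T\|b-b'\|$.*

*(b) If $\sigma\le t$ is a stopping time of the letters, then $|V_T(b)-\sup_\pi\mathbb E^\pi_bV_T(b_\sigma)|\le t$.*

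*Proof.* (a) The extension $\tilde\rho(x,u)=\|x\|\rho(x/\|x\|,u)$ is $3$-Lipschitz on nonnegative vectors. Let $\pi[h]$ be the product of the action probabilities along $h$. The payoff of $\pi$ is
$$\sum_{t<T}\sum_{|h|=t}\pi[h]\,\tilde\rho(bM_h,\pi(h)).$$
The matrix $\sum_{|h|=t}\pi[h]M_h$ is stochastic. Hence $\sum_{|h|=t}\pi[h]\|(b-b')M_h\|\le\|b-b'\|$, which gives (a).

(b) For $T'\ge T$ we have $V_T\le V_{T'}\le V_T+T'-T$. So $V_{T+t}(b)$ exceeds $V_T(b)$ by an amount in $[0,t]$. By dynamic programming at $\sigma$, it also exceeds $\sup_\pi\mathbb E^\pi_bV_T(b_\sigma)$ by an amount in $[0,t]$. ∎

**Lemma 2** [Patterns are unavoidable]. *Suppose the current state is $s$ and $s\cdot w\ne\emptyset$. Under every policy, with probability at least $q$, the next $N$ letters begin with a word that has the pattern of $w$.*

*Proof.* Assume $|w|\le N$, and fix a path of states from $s$ along $w$. Consider a letter $(a,o)$ of $w$ and any control $u$. There is an action $a'$ with $u(a')\ge\varepsilon'$ such that $(a',o)$ has the pattern of $(a,o)$. Under (N), take the most likely action. Under (E), take $a'=a$. Each step therefore follows the path, with the required pattern, with probability at least $\varepsilon'm_0$. ∎

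Consider the graph with an edge $s\to s'$ whenever some $M_\ell(s,s')>0$. A state is *recurrent* if it lies in a closed strongly connected component of this graph. A *trace* is a nonempty set $z\cdot w$ with $z$ recurrent.

A word $w$ *flattens* $X$ if $X\cdot w\ne\emptyset$ and $s\cdot w\in\{\emptyset,X\cdot w\}$ for all $s\in X$. If $w_2$ flattens $X\cdot w_1$ and $X\cdot w_1w_2w_3\ne\emptyset$, then $w_1w_2w_3$ flattens $X$.

**Lemma 3** [Every trace can be flattened]. *If $X$ is a trace and $s\in X$, some word $w$ flattens $X$ and satisfies $s\cdot w=X\cdot w$.*

*Proof.* Write $X=z\cdot w_2$ with $z$ recurrent. Choose $w_1$ with $z\in s\cdot w_1$, and put $y=w_1w_2$. Then $s\in X\subseteq s\cdot y$. So the sets $s\cdot y^k$ increase with $k$, and they are constant from $k=n$ on. Therefore
$$s\cdot y^n\subseteq X\cdot y^n\subseteq s\cdot y^{n+1}=s\cdot y^n.$$

Start with $w=y^n$. Suppose some $s'\in X$ has $\emptyset\ne s'\cdot w\ne X\cdot w$. Apply the same construction to the trace $X\cdot w$ and a state of $s'\cdot w$, and append the resulting word. This makes the image of $s'$ full. Images that were empty or full remain so. After at most $n$ repetitions, $X$ is flattened. ∎

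For distributions $\mu,\mu'$ with the same support, define
$$\theta(\mu,\mu')=\frac{\max\mu/\mu'}{\min\mu/\mu'}-1,$$
with the extrema taken over that support. Since $\min\mu/\mu'\le1\le\max\mu/\mu'$, we have $\|\mu-\mu'\|\le\theta(\mu,\mu')$.

**Lemma 4** [Contraction]. *Let $w$ flatten $X$, with $|w|\le N$.*

*(a) If $\mu$ is supported in $X$ and $\mu M_w\ne0$, its update has support $X\cdot w$, and all its entries there are at least $q$.*

*(b) For distributions with support exactly $X$, no common update increases $\theta$, and the update along $w$ multiplies $\theta$ by at most $1-q$.*

*Proof.* Let $X^+=\{s\in X:s\cdot w\ne\emptyset\}$. The entries of $M_w$ on $X^+\times(X\cdot w)$ are at least $q$, and its row sums are at most $1$. This gives (a).

For (b), let $f=\mu/\mu'$. After any update, the ratio of the unnormalized vectors at $s'$ is an average of $f$. Along $w$, the weight of $s\in X^+$ in this average is
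$$\frac{\mu'(s)M_w(s,s')}{(\mu'M_w)(s')}\ge q\,\frac{\mu'(s)}{\mu'(X^+)}.$$
The right side does not depend on $s'$, and it sums to $q$. So $\max f-\min f$ is multiplied by at most $1-q$, while $\min f$ does not decrease. ∎

Two distributions are *equivalent* if $\mu M_w\mathbf1=\mu'M_w\mathbf1$ for all $w$. Equivalence is preserved by limits and by common updates. It suffices to check $|w|\le n$, because the spans of $\{M_w\mathbf1:|w|\le k\}$ stabilize by $k=n$.

A *mode* is a tuple $X=(X_z)$ indexed by the recurrent states, where $X_z=z\cdot h$ for a common word $h$. Words act on modes coordinatewise. We use the following terms.

- A word $w$ is *$z$-feasible* from $X$ if $X_z\cdot w\ne\emptyset$.
- The index $z$ is *settled* in $X$ if $X_z\ne\emptyset$ and every $z$-feasible $w$ has a continuation $w'$ with $X\cdot ww'=X$.
- $I(z,X)$ is the set of indices $i$ for which some distribution supported in $X_z$ is equivalent to one supported in $X_i$.
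- A *frame* on $(I,X)$ is a tuple $(\nu_i)_{i\in I}$ of pairwise equivalent distributions, with $\nu_i$ supported in $X_i$. It is *full* if each support equals $X_i$.

Being settled persists along $z$-feasible words. Since there are finitely many modes, from every mode with $X_z\neq\emptyset$ some $z$-feasible word leads to a mode in which $z$ is settled. The next lemma is the structural core of the proof.

**Lemma 5** [Groups]. *Let $z$ be settled in $X$, and put $I=I(z,X)$.*

*(a) For $i\in I$, the $i$-feasible and $z$-feasible words from $X$ coincide. In particular, $i$ is settled.*

*(b) $I(z,X\cdot w)=I$ for every $z$-feasible $w$.*

*(c) Let $s\in X_z$, and let $Y$ be reachable from $X$ by a $z$-feasible word. Some word $w$ satisfies $s\cdot w\ne\emptyset$ and $X\cdot w=Y$, and flattens every $X_i$ with $i\in I$.*

*(d) There is a full frame on $(I,X)$, and $I(i,X)=I$ for every $i\in I$.*

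*Proof.* We first show that if $z\in J$ and there is a frame on $(J,X)$, then there is a full one.

Take the indices $i\in J$ in turn. Apply Lemma 3 to the current image of $X_i$ and a state in the support of the current $i$-th distribution. The resulting word has positive probability for that distribution, hence for all of them. Update the whole frame along it. The $i$-th support is now full, and it stays full under later updates.

The accumulated word is $z$-feasible, so some continuation returns to $X$. This continuation has positive probability because the $z$-th support is full. Updating along it gives a full frame on $(J,X)$.

(a) Apply this observation to $J=\{z,i\}$. For a full frame, a word is feasible exactly when it has positive probability, and the two probabilities agree.

(b) Updating these two-element frames along $w$ shows that $I\subseteq I(z,X\cdot w)$. The same argument, applied along a word returning from $X\cdot w$ to $X$, gives the reverse inclusion.

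(c) Apply Lemma 3 to $X_z$ and $s$, and then to the current image of each other $X_i$. By (a), the accumulated word remains feasible for every index in $I$. Continue it back to $X$ and then to $Y$. After the first stage the images of $s$ and $X_z$ agree, so the final image of $s$ is nonempty.

(d) Take $w$ from (c) with $Y=X$ and $|w|\le N$. For each $i\in I$, choose equivalent distributions $\mu^i,\nu^i$ with supports exactly $X_z,X_i$. Update all of them along $w^k$. By Lemma 4, the updates of the $\mu^i$ approach one another. Along a convergent subsequence, the updates of the $\nu^i$ therefore tend to a frame on $(I,X)$. So a full frame exists.

This frame shows that $I\subseteq I(i,X)$. Since $i$ is settled and $z\in I(i,X)$, exchanging $i$ and $z$ gives equality. ∎

Thus the settled indices of a mode are partitioned into *groups*. Along any word, a group either becomes empty in all its coordinates or remains a group.

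**Lemma 6** [Forgetting inside a group]. *Let $I$ be a group of $X$, and let the true state lie in $X_z$ for some $z\in I$. Let $\mu,\mu'$ have support exactly $X_i$, where $i\in I$. Under every policy, their updates along the next $t$ letters satisfy*
$$\mathbb E\|\mu_t-\mu'_t\|\le Ce^{-t/C}.$$

*Proof.* The observed word is $z$-feasible, so both updates are defined. Divide time into blocks of length $N$. Call a block successful if it begins with a word that flattens the current image of $X_i$. By Lemmas 2 and 5(c), each block is successful with conditional probability at least $q$.

Let $k$ be the number of successful blocks. After the first, $\theta\le q^{-2}$ by Lemma 4(a). Lemma 4(b) then gives $\|\mu_t-\mu_t'\|\le q^{-2}(1-q)^{k-1}$, which also holds when $k=0$. Finally, $\mathbb E(1-q)^k\le(1-q^2)^{\lfloor t/N\rfloor}$. ∎

For a group $I$ of $X$, let $\mathcal R$ be the set of pairs $(Y,\nu)$ in which $Y$ is reachable from $X$ by a word feasible for $I$, and $\nu$ is a frame on $(I,Y)$. For $\lambda\in\Delta(I)$, write $\lambda\nu=\sum_i\lambda_i\nu_i$.

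All components of a frame give each letter the same probability. Hence the Bayes update of $\lambda\nu$ is obtained by updating the frame *and keeping $\lambda$ unchanged*. The set $\mathcal R$ is closed under these updates.

**Lemma 7** [Value of a group]. *For each $\lambda$ there is $g\in[0,1]$ such that $|V_T(\lambda\nu)-Tg|\le C\log T$ for all $(Y,\nu)\in\mathcal R$ and $T\ge2$.*

*Proof.* Let $V_T^+$ and $V_T^-$ be the supremum and infimum of $V_T(\lambda\nu)$ over $\mathcal R$, and put $D=V_T^+-V_T^-$. Let $F$ be the set of frames on $(I,X)$ with $\nu_i\ge q$ on $X_i$ for every $i$.

By Lemmas 2, 4(a) and 5(c), the process hits $\{X\}\times F$ within $N$ steps with probability at least $q$. This holds from every point of $\mathcal R$ and under every policy. Apply Lemma 1(b) at the hitting time truncated at $N$. It gives
$$V_T^+\le N+q\sup_FV_T+(1-q)V_T^+,$$
$$V_T^-\ge -N+q\inf_FV_T+(1-q)V_T^-.$$
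Therefore
$$D\le\frac{2N}q+\sup_{\nu,\nu'\in F}\big[V_T(\lambda\nu)-V_T(\lambda\nu')\big].\tag{1}$$

Fix $\nu,\nu'\in F$ and a policy. Let $P,P'$ be the laws of the first $t$ letters from $\lambda\nu,\lambda\nu'$. Since $\lambda\nu'\ge q\,\lambda\nu$ entrywise, we can write $P'=qP+(1-q)P''$ for a probability law $P''$. Lemmas 1(a) and 6 give
$$
\begin{aligned}
&\mathbb E_PV_T(\lambda\nu_t)-\mathbb E_{P'}V_T(\lambda\nu'_t)\\
&\qquad\le q\,\mathbb E_P\big[V_T(\lambda\nu_t)-V_T(\lambda\nu_t')\big]+(1-q)D\\
&\qquad\le 3TCe^{-t/C}+(1-q)D.
\end{aligned}
$$
Take $t=\lceil C\log T\rceil$. The bound holds for every policy, so by Lemma 1(b) the supremum in (1) is at most $C\log T+(1-q)D$. Rearranging, and absorbing $1/q$ into $C$, gives $D\le C\log T$.

Since $\mathcal R$ is closed under updates, $V_T^+$ is subadditive and $V_T^-$ is superadditive. By Fekete's lemma and the bound on $D$, their averages have a common limit $g$, with $V_T^-\le Tg\le V_T^+$. ∎

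Call a belief *resolved* if it has the form
$$b=\sum_j\beta_jb^j,\qquad b^j=\lambda^j\nu^j,$$
where $\beta$ is a probability vector and the $\nu^j$ are frames on distinct groups $I_j$ of one mode $X$. Let $g_j$ be the number given by Lemma 7 for $b^j$.

**Lemma 8** [Learning the group]. *For resolved $b$ and $T\ge2$,*
$$\Big|V_T(b)-T\sum_j\beta_jg_j\Big|\le C\log T.$$

*Proof.* Suppose two nonempty sets of states support no equivalent pair of distributions. Minimizing over distributions on these two sets,
$$\min_{\mu,\mu'}\max_{|w|\le n}|(\mu-\mu')M_w\mathbf1|\ge 1/C.\tag{2}$$
Indeed, the left side is the positive optimum of a linear program with at most $2n+1$ variables and coefficients of polynomial bit length. Cramer's rule at an optimal vertex gives the bound.

Call a policy *exploring* if it always gives each action probability at least $\varepsilon'$. Fix such a policy, and let $P_j$ be the law of the letters from $b^j$. This is also their law from any single component of $\nu^j$.

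Let $j\ne j'$, $z\in I_j$ and $z'\in I_{j'}$. After any history $h$ possible under both $P_j$ and $P_{j'}$, Lemma 5(b) shows that $X_z\cdot h$ and $X_{z'}\cdot h$ support no equivalent pair. By (2), the conditional laws of the next $n$ letters are at total variation distance $d\ge(\varepsilon')^n/C$. Their Hellinger affinity is at most $\sqrt{1-d^2}$. Multiplying over blocks gives
$$\sum_{|h|=t}\sqrt{P_j(h)P_{j'}(h)}\le Ce^{-t/C}.$$

Draw $J\sim\beta$ and then the initial state from $b^J$. Put $P=\sum_j\beta_jP_j$. Since $b_t=\sum_j\Pr(J=j\mid h_t)\,b_t^j$,
$$
\begin{aligned}
\mathbb E\|b_t-b_t^J\|
&\le2\sum_{j\ne j'}\sum_{|h|=t}\frac{\beta_jP_j(h)\,\beta_{j'}P_{j'}(h)}{P(h)}\\
&\le\sum_{j\ne j'}\sum_{|h|=t}\sqrt{P_j(h)P_{j'}(h)}\;\le\; Ce^{-t/C}.
\end{aligned}
$$
The middle step uses $2xy/(x+y)\le\sqrt{xy}$. With $t=\lceil C\log T\rceil$, Lemmas 1(a) and 7 now show that every exploring policy satisfies
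$$\Big|\mathbb EV_T(b_t)-T\sum_j\beta_jg_j\Big|\le C\log T.$$

Under (E), every policy is exploring, and Lemma 1(b) finishes the proof.

Under (N), the uniform policy is exploring, which gives the lower bound. For the upper bound, $\rho$ is affine in $b$, so $V_T$ is a supremum of linear functions. Thus $V_T(b)\le\sum_j\beta_jV_T(b^j)$, and Lemma 7 applies. ∎

**Lemma 9** [Every policy approaches resolved beliefs]. *Let $\mathcal B^*$ be the set of resolved beliefs. For every initial belief, every policy and every $k\ge1$,*
$$\mathbb E\operatorname{dist}(b_{3k},\mathcal B^*)\le Ce^{-k/C}.$$

*Proof.* Let $z$ be the hidden state at time $k$. Every state has a path to a recurrent state. By the proof of Lemma 2, such a path is followed with probability at least $q$. So $z$ is recurrent except with probability $Ce^{-k/C}$.

From time $k$ on, track the mode given by the letters seen since time $k$. If $z$ is recurrent, the current true state $s$ always lies in $X_z$. Lemma 3 gives a word that equalizes the images of $s$ and $X_z$. Continue it to a mode in which $z$ is settled. The whole word is possible from $s$. Applying Lemma 2 to successive blocks, we find that $z$ is recurrent and settled at time $2k$, except with probability $Ce^{-k/C}$.

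At time $2k$, let $G$ be the set of settled indices, and choose a full frame $(\nu_i)$ for each group. For $i\in G$, let $\mu_i$ be the update of the point mass at $i$ along the letters since time $k$. Both $\mu_i$ and $\nu_i$ have support exactly $X_i$.

Let primes denote updates to time $3k$, and put $\alpha_i=\Pr(z=i\mid h_{3k})$. Given $z=i$ and $h_{3k}$, the current state has law $\mu'_i$. By Lemma 5, the normalization of $\sum_{i\in G}\alpha_i\nu_i'$ is resolved, where terms of zero weight are omitted. Hence
$$\operatorname{dist}(b_{3k},\mathcal B^*)\le2\sum_{i\notin G}\alpha_i+\sum_{i\in G}\alpha_i\|\mu_i'-\nu_i'\|.$$
This also holds if $G$ has zero weight, since $\mathcal B^*$ is nonempty and distances are at most $2$.

The expectation of the right side is
$$2\Pr(z\notin G)+\mathbb E\big[\mathbf 1_{z\in G}\,\|\mu_z'-\nu_z'\|\big].$$
The first term was bounded above. Lemma 6, applied conditionally at time $2k$, bounds the second. ∎

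*Proof of Theorem 2.* Let $T'\ge T\ge2$, and put $\phi=V_T/T-V_{T'}/T'$. By Lemma 8, $|\phi|\le C\log T/T$ on $\mathcal B^*$. By Lemma 1(a), $\phi$ is $6$-Lipschitz. Take $k=\lceil C\log T\rceil$. Lemmas 1(b) and 9 give
$$|\phi(b)|\le\frac{6k}T+\sup_\pi\mathbb E_b^\pi|\phi(b_{3k})|\le\frac{C\log T}T.$$
So $V_T/T$ is uniformly Cauchy. Letting $T'\to\infty$ proves the bound. ∎

### A.2 Consequences

*Proof of Corollary 1.* We return to the original units. Run backward induction on a grid of beliefs, rounding after every update. By Lemma 1(a), a mesh of $2^{-\mathrm{poly}(L)}T^{-2}$ makes the total rounding error at most $1/2$ over $T$ steps. Searching a sufficiently fine grid of controls solves each maximization within $1/(2T)$. This computes $V_T$ within $1$ in time $(2^LT)^{\mathrm{poly}(L)}$. The reported value has error at most $e(T_0)/T_0\le\delta$. The finite-horizon policies in step 3 can be found by exhaustive search over a fine grid of controls.

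Consider stage $k$, starting at belief $b$, and put $H=2T_k$. Let $S_t$ be the payoff of its first $t\le T_k$ steps. Near-optimality and Theorem 2 give
$$Hv(b)\le\mathbb ES_t+(H-t)\,\mathbb Ev(b_t)+2e(H).\tag{3}$$
Dividing Lemma 1(b) by $T$ and taking limits gives $\mathbb Ev(b_t)\le v(b)$. So (3) implies
$$\mathbb ES_t\ge tv(b)-2e(H).$$
Also, $\mathbb ES_{T_k}\le T_kv(b)+e(H)$. So (3) at $t=T_k$ implies
$$\mathbb Ev(b_{T_k})\ge v(b)-3e(H)/T_k.$$
By the choice of $T_0$, the expectation of $v$ at the start of every stage is at least $v(b_0)-\delta$. The expected payoff of the first $t$ steps is therefore at least $t(v(b_0)-\delta)-O(C\log^2(t+T_0))$. ∎

*Proof of Corollary 2.* Treat the pair of actions as one action, with floor $\varepsilon^2$, and the pair of strategies as one policy. The finite-horizon values obey the Shapley recursion, because the sets of controls are compact and convex and the stage problem is bilinear. Hence Lemma 1 holds with $\sup\inf$ in place of $\sup$, as does the subadditivity argument in Lemma 7.

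Every other estimate in case (E) holds for all policies. Values are compared only through $\sup f-\sup f'\le\sup(f-f')$, which remains true with $\sup\inf$ on the left. ∎

### A.3 Limits of the Guarantee

*Proof of Proposition 1.* The state is a uniformly random bit that never changes. Two actions guess the bit. They earn $1$ if correct, and they return a fair coin as the observation. A third action earns $0$ and reports the bit correctly with probability $2/3$. Condition (N) holds, and $v(b_0)=1$.

Fix a $T$-step policy. Let $K$ be its expected number of sensing actions when the bit is $0$. The KL divergence from the history law for bit $0$ to that for bit $1$ is at most $K$.

The inequality of Bretagnolle and Huber (1979) states that $P(A^c)+Q(A)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $A$. So every step loses at least $e^{-K}/4$ in expectation. The total loss is at least $\max\{K/2,\,Te^{-K}/4\}=\Omega(\log T)$. ∎

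For both undecidability proofs, add two states *win* and *lose* to the automaton of Theorem 1. A new symbol *end* sends accepting states to *win* and the other automaton states to *lose*. All symbols leave *win* and *lose* fixed. The reward is $1$ in *win* and $0$ elsewhere.

*Proof of Theorem 3.* If the rows of $W$ have the same support, every system operated through $W$ satisfies (N), and Corollary 1 applies.

Otherwise, there are commands $a_0,a_1$ and an effect $f$ with $W(f\mid a_0)=0<W(f\mid a_1)$. Add to the automaton a clock that cycles through its symbols, including *end*. When $f$ occurs, the symbol on the clock is applied. Other effects leave the automaton unchanged. The observation reports only whether $f$ occurred.

The agent can enter any word without error in finite expected time. It commands $a_1$ when the clock shows the next desired symbol, and $a_0$ otherwise. After *end*, it follows the reference at no penalty. Its long-run payoff is the word's acceptance probability.

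Conversely, under any policy, the belief mass on *win* never exceeds the supremum of the acceptance probabilities. Since the penalty is nonnegative, $v(b_0)$ equals this supremum. Theorem 1 shows that it is not computable. ∎

*Proof of Theorem 4.* (a) Following the reference earns a nonnegative payoff, and $\rho\le1$. Thus $0\le V_T\le V_{T+1}\le V_T+1$. Lemma 1(a) uses neither (N) nor (E), so $V_T$ is $cT$-Lipschitz for a constant $c$ depending on the model.

First let $\eta<\kappa$, and fix $\delta>0$. Choose $t$ with $Ke^{-\kappa t}/\delta\le\frac12e^{-\eta t}$. Call a word $w$ of length $t$ *good* if $M_w\neq0$ and $\operatorname{diam}(w)\le\delta$. Divide time into blocks of length $t$, and let $\tau$ be the end of the first good block.

Under the reference, Markov's inequality shows that each block fails to be good with conditional probability at most $\frac12e^{-\eta t}$. Hence $\mathbb E^{\bar\pi}e^{\eta\tau}\le2e^{\eta t}$.

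We use the variational inequality $\mathbb E_PY-\mathrm{KL}(P\|Q)\le\log\mathbb E_Qe^Y$. Together with the chain rule for KL divergence, it gives, for every policy,
$$\mathbb E^\pi\sum_{j<\tau\wedge T}\rho(b_j,u_j)\le\frac1\eta\log\mathbb E^{\bar\pi}e^{\eta\tau}\le t+\frac{\log2}\eta.$$
Let $\mathcal G$ be the set of beliefs obtainable by an update along a good word. Then
$$\max_bV_T(b)\le t+\frac{\log2}\eta+\sup_{b'\in\mathcal G}V_T(b').$$

Take $b'\in\mathcal G$, obtained along the good word $w$. The model is communicating and the reference is positive. So, from any belief, reference play produces $w$ in expected time at most some $B_\delta<\infty$, uniformly over the finitely many good words. The resulting belief and $b'$ are both mixtures of normalized rows of $M_w$, so they are within $2\delta$ of each other. Therefore
$$\min_bV_T(b)\ge V_T(b')-B_\delta-2c\delta T.$$

Since $\delta$ is arbitrary, $(\max V_T-\min V_T)/T\to0$. This extends to $\eta=\kappa$, because replacing $\eta$ by $\eta'$ changes $V_T/T$ by at most $|1/\eta-1/\eta'|\log(1/\min_a\bar\pi(a))$.

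By superadditivity and subadditivity, there is a constant $v$ with $\min V_T/T\le v\le\max V_T/T$ for every $T$. Both bounds can be computed on a grid. Increasing $T$ until they are close computes $v$.

(b) Choose a rational $\alpha$ with $e^{-\eta}<\alpha\le e^{-\kappa}$. Choose a rational $\xi>0$ with
$$3\xi<1-\log(1/\alpha)/\eta.$$
Use the automaton's symbols as exact actions, with a single uninformative observation. Add an action *reset* that sends every state to the initial state, and delete unreachable states. The model is communicating.

The reference plays *reset* with probability $1-\alpha$ and is otherwise uniform. Any word containing *reset* has diameter $0$, so $\mathbb E^{\bar\pi}\operatorname{diam}(h_t)\le\alpha^t\le e^{-\kappa t}$.

If every word is accepted with probability at most $\xi$, the belief mass on *win* is always at most $\xi$. Then $V_T(b_0)/T\le\xi$.

If some word is accepted with probability above $1-\xi$, the agent enters it, plays *end*, and thereafter follows the reference conditioned on not resetting. This costs $\log(1/\alpha)/\eta$ per step. The long-run payoff is at least $1-\xi-\log(1/\alpha)/\eta>2\xi$. Theorem 1 completes the proof. ∎
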